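# Polynomial-Rate Temporal Causal Representation Learning at Fixed Noise with Randomly Perturbed Analytic Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability proofs in causal representation learning often remove observation noise by deconvolution, which in the worst case needs superpolynomially many samples. We show that an arbitrarily small random perturbation of the decoder removes this cost. Our latent variables are $d$ angles with an analytic joint law, and the noise law is known, for example Gaussian with any fixed variance. The unknown decoder has $p\ge 8d(2d+1)$ outputs. It is the sum of a stationary Gaussian process with exponential Fourier decay rate $r$ and an arbitrary analytic map with faster decay. For almost every such decoder, a moment estimator recovers the clean manifold from $n$ two-step windows at rate $n^{-1/4+o(1)}$. Under conditional independence, normalized marginals and a standard variability condition, it also recovers the latent coordinates, mechanisms and graph at a polynomial rate. Suppose further that the latent log-density has decay rate $b>r$, that both rates are known, and that variability holds on a complex strip of width $r$. Then the decoder error is $n^{-1/4+o(1)}$ and the mechanism error is $n^{-b/(2b+2r)+o(1)}$. Both exponents are optimal under Gaussian noise. In contrast, under the additive Gaussian model of latent noise used by latent-space denoisers, detecting an edge of strength $\gamma$ can require $\exp(c\log^2(1/\gamma))$ samples.

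## 1 Introduction

Temporal causal representation learning aims to recover latent variables, and the graph of their lagged dependencies, from a nonlinear mixture. Its theory shows that the observed law determines these objects when the transitions are sufficiently variable or sparse (Hyvärinen et al., 2019; Yao et al., 2022; Lachapelle et al., 2026). Gaussian observation noise is usually removed at the start of such a proof, because convolution with a Gaussian is injective (Khemakhem et al., 2020).

That step is statistically expensive. Minimax rates for Gaussian deconvolution are logarithmic over classes of finite smoothness (Carroll & Hall, 1988; Fan, 1991), and they remain slower than any power of $n$ over classes analytic in a strip (Butucea & Tsybakov, 2008). Estimating a manifold of positive reach under Gaussian noise is also logarithmic (Genovese et al., 2012). These results suggest that identifiability at a fixed noise level cannot be turned into polynomial sample complexity.

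Our starting point is Latent Denoising with Mechanism Sparsity (LDMS; Anonymous, 2027). LDMS encodes each observation, treats the encoder error as additive Gaussian noise, and deconvolves in latent space. Its graph-recovery theorem assumes that the denoised law of two consecutive states converges to the clean law. This leaves open how fast that law can be learned with an unknown decoder, and whether anything is lost in passing to the Gaussian latent model.

We answer both questions for analytic models on the torus with randomly perturbed decoders. The noise level and the number of sensors stay fixed, so individual latent states remain uncertain. Low-degree moments of the clean signal can nevertheless be estimated accurately. For a linear mixture of the sines and cosines of the latent angles, moments of degree $k$ contain latent frequencies only up to $k$. For a randomly perturbed decoder, we prove that they stably determine all frequencies up to order $k^2$. Degree $O(\sqrt{\log n})$ then suffices, and noise inflates the variance of these moments by only $n^{o(1)}$.

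We make three contributions. First, we prove this approximation theorem, with the optimal exponential rate for the coefficients (Theorem 1). Second, we use it to recover an unknown decoder and latent law at polynomial rates, and, under conditional independence and variability, the mechanisms and graph (Theorems 2–3). Third, we prove matching lower bounds on the two explicit exponents of Theorem 3, and show that no polynomial rate is possible in the Gaussian latent model (Theorem 4).

## 2 Related Work

Lachapelle et al. (2026) prove identifiability by mechanism sparsity under Gaussian observation noise. Hälvä et al. (2021) allow unknown additive noise, and Fu et al. (2026) allow state-dependent noise under operator injectivity. These are population results. Lee et al. (2026) give finite-sample guarantees for linear mixing. Our identification step is a quantitative form of the mixed-derivative argument of Hyvärinen et al. (2019) and Yao et al. (2022). Gaussian-process decoders go back to Lawrence (2005).

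For noisy manifolds, Genovese et al. (2012) prove a minimax lower bound of order $1/\log n$. Fefferman et al. (2023) allow large noise and use a number of samples exponential in the inverse squared accuracy. Capitao-Miniconi et al. (2023) treat unknown noise. Chakraborty & Dunson (2026) obtain faster rates in factor models by letting the ambient dimension grow. Our estimator follows the denoised method of moments of Wu & Yang (2020), which has polynomial rates for finite mixtures. We know of no earlier polynomial rate for an unknown nonparametric decoder and latent law when both the Gaussian noise level and the ambient dimension are fixed.

Polynomials are known to behave differently on algebraic and non-algebraic manifolds (Bos et al., 1995; Coman & Poletsky, 2003). Our proof of Theorem 1 uses three existing ideas: Kronecker substitution, the reweighting of leverage scores (Forster, 2002; Cohen et al., 2015), and the matrix Chernoff method (Ahlswede & Winter, 2002).

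## 3 Model and Estimation Method

### 3.1 Temporal Model and Graph Convention

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For an integer vector $j$, put $e_j(z)=e^{\mathrm i j\cdot z}$ and $|j|=\sum_i|j_i|$. For $u=\sum_j u[j]e_j$ and $\rho\ge0$, define

$$\|u\|_\rho=\sum_j|u[j]|\,e^{\rho|j|}.$$

This norm is submultiplicative, and $u$ is real analytic exactly when the norm is finite for some $\rho>0$. For vector-valued functions we take the maximum over components.

A latent window $(Z^-,Z^+)\in\mathbb T^d\times\mathbb T^d$ has density $q(z,y)$, and we write $\Lambda=\log q$. Fix $b>0$ and $B>1$, and let $\mathcal Q$ be the set of densities with $\|\Lambda\|_b<B$. Let $\mathcal Q_{\rm ci}\subset\mathcal Q$ consist of the densities

$$q(z,y)=\pi(z)\prod_{i=1}^d q_i(y_i\mid z)\tag{1}$$

for which each $Z_i^-$ is uniform. The coordinates of $Z^-$ may be dependent. Uniform marginals fix the freedom to reparametrize each coordinate, and all our assumptions refer to these normalized coordinates. The remaining symmetries form the group $\mathcal S$ generated by coordinate permutations, sign changes and translations.

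The graph has an edge $l\to i$ when $q_i$ depends on $z_l$. Equivalently, the mechanism strength

$$M_{il}=\|\partial_{z_l}\partial_{y_i}\Lambda\|_{L^2(q)}\tag{2}$$

is positive. For transitions $Z_i^+=f_i(Z^-)+\eta_i$ with independent innovations, (2) is a constant multiple of the strength $\|\partial_lf_i\|_{L^2(\pi)}$ used in LDMS.

### 3.2 Decoder and Observation Noise

**Assumption 1 (Randomly perturbed analytic decoder).** *Let $r>0$ and $p\ge8d(2d+1)$. The decoder is $g=g_0+W:\mathbb T^d\to\mathbb R^p$, where $g_0$ is deterministic and $\|g_0\|_{r'}<\infty$ for some $r'>r$. The components $W_\nu$ are independent copies of a real, centered, stationary Gaussian process. The numbers $s_j=(\mathbb E|W_\nu[j]|^2)^{1/2}$ satisfy, for some $c_0,A>0$,*

$$s_j\ge c_0(1+|j|)^{-A}e^{-r|j|},\qquad\sum_j s_je^{r|j|}<\infty.\tag{3}$$

An example is $s_j=s(1+|j|)^{-d-1}e^{-r|j|}$ with any amplitude $s>0$. The decoder is drawn once and is unknown to the estimator. We observe $n$ independent windows $(X^-,X^+)$.

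**Assumption 2 (Known noise).** *Given the latent window, $X^-$ and $X^+$ are independent, and the law of $X^\pm$ depends only on $Z^\pm$. For each multi-index $\alpha$ there is a known function $H_\alpha$ with*

$$\mathbb E[H_\alpha(X^\pm)\mid Z^\pm]=g(Z^\pm)^\alpha,\qquad\mathbb E[H_\alpha(X^\pm)^2\mid Z^\pm]\le(C(1+|\alpha|))^{C|\alpha|}.$$

By *Gaussian noise* we mean $X^\pm\sim\mathcal N(g(Z^\pm),\sigma^2I_p)$ with known $\sigma>0$. It satisfies Assumption 2 with Hermite polynomials. When $g$ is positive, independent Poisson counts with means $g_\nu(Z^\pm)$ satisfy it with falling factorials. The noise may therefore depend on the state.

### 3.3 Observation-Space Denoising and Joint Estimation

Fix $r_0\in(0,r]$. Let $\mathcal D$ be the set of maps $h:\mathbb T^d\to\mathbb R^p$ with $\|h\|_{r_0}<B$ and $\|h(z)-h(z')\|\ge\operatorname{dist}(z,z')/B$. Set

$$k_n=\lceil(\log n)^{2/3}\rceil,\qquad\tau_n=n^{-1/2}\exp\{(\log n)^{3/4}\}.$$

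A *moment fit* is any pair $(\hat g,\hat q)\in\mathcal D\times\mathcal Q$ such that, whenever $|\alpha|+|\alpha'|\le k_n$,

$$\Big|\int\hat g(z)^\alpha\hat g(y)^{\alpha'}\hat q(z,y)\,dz\,dy-\frac1n\sum_{t=1}^nH_\alpha(X_t^-)H_{\alpha'}(X_t^+)\Big|\le\frac{\tau_n}2.\tag{4}$$

Our guarantees hold for all moment fits simultaneously.

## 4 Theoretical Analysis

We first state the approximation theorem, and then its consequences for denoising and graph recovery. Appendix B contains the proofs.

### 4.1 Polynomial Approximation on the Decoder Image

For a complex polynomial $P$ on $\mathbb R^p$, let $|P|_1$ be the sum of the moduli of its coefficients.

**Theorem 1 (Degree $\sqrt M$ resolves frequency $M$).** *Under Assumption 1, the following holds almost surely. For every large integer $M$ there are polynomials $Q_j$, $|j|\le M$, such that*

$$\deg Q_j\le16d\sqrt M,\qquad|Q_j|_1\le e^{r|j|+o(M)},\qquad\|Q_j\circ g-e_j\|_\infty\le e^{-2rM},\tag{5}$$

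*where $o(M)$ is uniform in $j$. Moreover, $g$ is an embedding, so $g\in\mathcal D$ for all large $B$.*

The factor $e^{r|j|}$ is necessary. Indeed, any such approximation has $\|Q_j\circ g\|_r\ge e^{r|j|}/2$, while $\|Q_j\circ g\|_r\le|Q_j|_1e^{O(\sqrt M)}$.

### 4.2 Denoising at a Polynomial Rate

For a diffeomorphism $v$ of $\mathbb T^d$, let $\hat q^{\,v}$ be the density of $(v(Z^-),v(Z^+))$ when $(Z^-,Z^+)\sim\hat q$.

**Theorem 2 (Recovery up to a diffeomorphism).** *Under Assumptions 1–2, for almost every $g$ and all $r_0,b,B$ with $g\in\mathcal D$, there is $c>0$ with the following property. For each $\varepsilon>0$, with probability tending to one uniformly over $q\in\mathcal Q$, the true pair is a moment fit, and every moment fit admits a diffeomorphism $v$ such that*

$$\|\hat g-g\circ v\|_\infty\le n^{-1/4+\varepsilon},\qquad\|\hat q^{\,v}-q\|_\infty\le n^{-c},\tag{6}$$

$$|(\hat q^{\,v}-q)[j]|\le n^{-1/2+\varepsilon}e^{r|j|}\quad\text{for all }j\in\mathbb Z^{2d}.\tag{7}$$

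This theorem uses no temporal structure, and the estimator needs only a lower bound $r_0$ on $r$. The first inequality in (6) bounds the Hausdorff distance between the fitted and true manifolds.

### 4.3 Recovery of Mechanisms and Graph

Write $\Lambda_i=\partial_{y_i}\Lambda$, $\Lambda_{ii}=\partial_{y_i}^2\Lambda$, and $\Psi=(1,\Lambda_1,\dots,\Lambda_d,\Lambda_{11},\dots,\Lambda_{dd})^\top$.

**Assumption 3 (Variability at radius $\rho$).** *We have $q\in\mathcal Q_{\rm ci}$, and there is $\Phi:\mathbb T^{2d}\to\mathbb C^{2d+1}$ with $\|\Phi\|_\rho<B$ and*

$$\int\Phi(z,y)\Psi(z,y)^\top dz=I\qquad\text{for every }y.\tag{8}$$

Let $\mathcal V_\rho$ be the class of such densities. The variability condition of Hyvärinen et al. (2019) says that the components of $\Psi(\cdot,y)$ are linearly independent for each $y$. In that case $\Phi=(\int\Psi\Psi^\top dz)^{-1}\Psi$ is analytic, so Assumption 3 holds for large $B$ and all sufficiently small $\rho\ge0$.

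For $S\in\mathcal S$, define the aligned errors

$$L_g(S)=\|\hat g\circ S-g\|_\infty,\qquad L_q(S)=\|\log\hat q\circ(S\times S)-\log q\|_{C^2}.$$

**Theorem 3 (Rates for the decoder and mechanisms).** *In the setting of Theorem 2, restrict the moment fits to $\hat q\in\mathcal Q_{\rm ci}$.*

*(i) There is $c>0$ such that, with probability tending to one uniformly over $q\in\mathcal V_0$, every fit admits $S\in\mathcal S$ with $L_g(S)+L_q(S)\le n^{-c}$.*

*(ii) Suppose $r_0=r<b$, and let $\beta=b/(2b+2r)$. For each $\varepsilon>0$, with probability tending to one uniformly over $q\in\mathcal V_r$, every fit admits $S\in\mathcal S$ with*

$$L_g(S)\le n^{-1/4+\varepsilon},\qquad L_q(S)\le n^{-\beta+\varepsilon}.\tag{9}$$

In particular, the aligned fitted window law converges to the clean law in $W_2$ at a polynomial rate. LDMS assumes this kind of convergence for its encoded windows. Here it is a conclusion about the fitted model.

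**Corollary 1 (Graph recovery).** *In the setting of Theorem 3(ii), suppose every nonzero strength is at least $\gamma_n\ge n^{-\beta+\varepsilon}$, for a fixed $\varepsilon>0$. Thresholding the fitted strengths at $\gamma_n/2$ recovers the graph, up to relabeling, with probability tending to one.*

Thus $\gamma^{-2-2r/b-o(1)}$ windows suffice for edges of strength $\gamma$. The exponent does not depend on $d$, $p$ or the noise level.

### 4.4 Lower Bounds

Call two models *indistinguishable* at sample size $n$ if their $n$-sample laws have total variation distance at most $1/2$. Every test between them then errs with probability at least $1/4$ under one of the two.

**Theorem 4 (Optimality and the cost of the Gaussian latent model).** *Let $b>r$. In (i) and (ii), let the noise be Gaussian and fix $q\in\mathcal V_r$.*

*(i) Fix any decoder with $\|g\|_r<\infty$. There is $c>0$ such that, for all large $n$, some $q_n\in\mathcal V_r$ is indistinguishable from $q$ and satisfies*

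$$\inf_{S\in\mathcal S}\|\log q_n\circ(S\times S)-\log q\|_\infty\ge cn^{-\beta}.$$

*If the graph of $q$ is not complete, $q_n$ can be chosen to have one more edge, of strength at least $cn^{-\beta}$.*

*(ii) Draw $g$ as in Assumption 1. For every estimator $\hat g$ and every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \mathbb P\Big(\inf_{S\in\mathcal S}L_g(S)\ge n^{-1/4-\varepsilon}\Big)\ge\frac12,$$

*where the probability includes the draw of $g$.*

*(iii) Let $d\ge2$ and let $B$ be large. For every small $\gamma$ there are two densities in $\mathcal V_r$, with different numbers of edges and all nonzero strengths at least $\gamma$, that have both properties below.*

- *If one observes $U^\pm=Z^\pm+\xi^\pm\bmod2\pi$, with independent $\xi^\pm\sim\mathcal N(0,H)$ and fixed $H\succ0$, they are indistinguishable for $n\le\exp(c\log^2(1/\gamma))$.*
- *If one observes a fixed trigonometric-polynomial decoder with Gaussian noise, then for each $K$ they are indistinguishable for $n\le\gamma^{-K}$, once $\gamma$ is small enough.*

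Parts (i) and (ii) show that both exponents in (9) are exact. Knowing the decoder would not improve the mechanism exponent. Part (iii) shows that an encoder whose error really was additive and Gaussian would rule out polynomial sample complexity, whatever denoiser followed it. It also shows that Corollary 1 cannot hold for every analytic decoder.

## 5 Example

Consider an angular version of the temporal benchmarks of Lachapelle et al. (2026) and LDMS. Let $Z^-$ be uniform and

$$Z_i^+=f_i(Z^-)+\eta_i\bmod2\pi,\qquad f_i(z)=z_i+\sum_la_{il}\sin(\omega_iz_l+\delta_i),$$

with integer $\omega_i$ and independent von Mises innovations of concentration $\kappa>0$. Then $\Lambda=\text{const}+\kappa\sum_i\cos(y_i-f_i(z))$ is entire.

The map $f$ is homotopic to the identity and hence onto. Therefore $1,\cos f_i,\sin f_i$ are linearly independent. The vector $\Psi$ is obtained from these functions by fixed rescalings and rotations through the angles $y_i$, so (8) has an entire solution $\Phi$. It follows that $q\in\mathcal V_r$ for every $r$ and $b$, once $B$ is large.

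Taking $b$ large in Theorem 3 gives mechanism error $n^{-1/2+\varepsilon}$ for any prescribed $\varepsilon>0$. For these mechanisms, an unknown decoder satisfying Assumption 1 and Gaussian noise of any fixed variance cost an arbitrarily small amount in the exponent.

## 6 Limitations and Future Work

The results require a toroidal latent space, analytic densities, independent windows and a known noise law. Auxiliary inputs are not treated. The proof of Theorem 1 uses both the stationarity of $W$ and the spectral shape (3), and we do not claim that $8d(2d+1)$ sensors are necessary.

The bounds are asymptotic, and the sample size at which they take effect depends on the realized decoder. We give no efficient algorithm for solving (4). Theorem 4(iii) concerns the Gaussian model of latent noise and does not cover every encoder. Natural next questions are unbounded latent spaces, unknown noise, and mechanisms that are smooth but not analytic.

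## References

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48, 2002.

Anonymous. Latent-space denoising for temporal causal representation learning with mechanism sparsity. Under review at *ICLR*, 2027.

L. Bos, N. Levenberg, P. Milman, and B. A. Taylor. Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$. *Indiana University Mathematics Journal*, 44, 1995.

C. Butucea and A. B. Tsybakov. Sharp optimality in density deconvolution with dominating bias, I and II. *Theory of Probability and Its Applications*, 52, 2008.

J. Capitao-Miniconi, E. Gassiat, and L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83, 1988.

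S. Chakraborty and D. Dunson. Factor-assisted density estimation: When ambient dimension enables oracle rates. arXiv:2610.20944, 2026.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

D. Coman and E. A. Poletsky. Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proceedings of the AMS*, 131, 2003.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1991.

C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598, 2023.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

M. Fu, B. Huang, Z. Li, Y. Zheng, I. Ng, G. Chen, Y. Hu, and K. Zhang. Learning general causal structures with hidden dynamic process for climate analysis. In *ICML*, 2026.

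C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics*, 40, 2012.

H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, E. Gassiat, and A. Hyvärinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. In *NeurIPS*, 2021.

A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. In *AISTATS*, 2019.

I. Khemakhem, D. P. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, and S. Lacoste-Julien. Nonparametric partial disentanglement via mechanism sparsity: Sparse actions, interventions and sparse temporal dependencies. *Journal of Machine Learning Research*, 27, 2026.

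N. Lawrence. Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *Journal of Machine Learning Research*, 6, 2005.

I. Lee, T. Jin, and B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

W. Yao, G. Chen, and K. Zhang. Temporally disentangled representation learning. In *NeurIPS*, 2022.

## A Notation

The unit vectors of $\mathbb Z^d$ are $\iota_1,\dots,\iota_d$. Constants $c,C$ may change between occurrences.

In Appendices B.3–B.4, the decoder $g$ and the class parameters are fixed, and $\tau=\tau_n$. We write $a\lesssim x$, or $a=O^*(x)$, if for every $\varepsilon>0$ we have $|a|\le\tau^{-\varepsilon}x$ for all large $n$. The threshold for $n$ must be uniform over true densities, fits, points and frequencies. A function $u$ on a torus is *tame* if $\|u\|_{C^m}\lesssim1$ for each fixed $m$.

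We repeatedly use the following interpolation fact. If $u$ is tame and $x\ge\tau$, then

$$\sup_j|u[j]|\lesssim x\quad\Longrightarrow\quad\|u\|_{C^m}\lesssim x\ \text{ for each fixed }m.\tag{10}$$

To prove it, split the Fourier series at $|j|=\tau^{-\varepsilon}$. The low frequencies contribute $O^*(\tau^{-\varepsilon(2d+m)}x)$. The high frequencies contribute at most $\tau$, by tameness at a sufficiently high fixed order. Since $\varepsilon$ is arbitrary, (10) follows. An $L^2$ or supremum bound on $u$ implies its hypothesis.

## B Proofs

### B.1 A Diagonal Lower Bound for Stationary Random Matrices

A determinant estimate controls most eigenvalues of a matrix, but it does not locate the exceptional eigenvectors. The next lemma turns such control into a bound on most coordinates, using a fixed number of independent copies.

**Lemma 1.** *Let $J\subset\mathbb Z^d$ be finite. Let $G$ be a random positive definite matrix indexed by $J$, with $\mathbb E\log\det G>-\infty$ and $\mathbb E\log(1+\operatorname{tr}G)<\infty$. Suppose its law is invariant under conjugation by $\operatorname{diag}(e_j(h))_{j\in J}$ for every $h\in\mathbb T^d$. Let $\delta>0$ and $0<\eta<1$.*

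*Then there is a deterministic diagonal matrix $D\succ0$ such that $D_{jj}=\delta$ for all but at most $\eta^{-1}\mathbb E\operatorname{tr}[\delta(\delta I+G)^{-1}]$ indices, and independent copies $G_1,\dots,G_K$ satisfy*

$$\mathbb P\big(G_1+\dots+G_K\succeq D/2\big)\ge1-2^K|J|\,\eta^{K-1/2}.$$

*Proof.* Minimize

$$F(t)=\mathbb E\log\det\big(G+\operatorname{diag}(e^{t_j})\big)-\eta\sum_jt_j$$

over $t\in(-\infty,\log\delta]^J$. The first term is continuous and at least $\mathbb E\log\det G$. Hence $F\to\infty$ when any $t_j\to-\infty$, and a minimizer exists. At a minimizer, put

$$D=\operatorname{diag}(e^{t_j}),\qquad H=D^{-1/2}GD^{-1/2},\qquad R=(I+H)^{-1}.$$

The $t_j$-derivative of the log-determinant is $R_{jj}\in[0,1]$, so we may differentiate under the expectation. Optimality gives $\mathbb ER_{jj}\le\eta$ for all $j$, with equality when $D_{jj}<\delta$.

The matrix $H$ has the same eigenvalues as $G^{1/2}D^{-1}G^{1/2}\succeq G/\delta$. Therefore $\operatorname{tr}R\le\operatorname{tr}[\delta(\delta I+G)^{-1}]$. This proves the bound on the number of indices with $D_{jj}<\delta$.

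By invariance, $\mathbb ER$ commutes with every $\operatorname{diag}(e_j(h))$. It is therefore diagonal, and $\mathbb ER\preceq\eta I$. Let $\theta=\log(1/\eta)$. Since $0\preceq R\preceq I$, we have $e^{\theta R}\preceq I+e^\theta R$, so $\mathbb Ee^{\theta R}\preceq2I$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian $X,Y$. Applying it repeatedly to independent copies gives $\mathbb E\operatorname{tr}\exp(\theta\sum_kR_k)\le2^K|J|$. By Markov's inequality, $\sum_kR_k\preceq(K-\frac12)I$ outside an event of probability at most $2^K|J|\eta^{K-1/2}$.

Finally, $H_k\succeq I-R_k$. Outside that event we obtain $\sum_kH_k\succeq I/2$, which is the claim. □

### B.2 Proof of Theorem 1

*Proof.* By (3), each component of $g_0$ satisfies $\sum_j|g_{0,\nu}[j]|^2/s_j^2<\infty$. Under this condition, the Cameron–Martin theorem says that $W$ and $g_0+W$ have mutually absolutely continuous laws. We may therefore assume $g_0=0$. Also, (3) gives $\mathbb E\|g\|_r<\infty$.

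**Step 1: a square system of monomials.** Select $K=2d+1$ disjoint groups of $8d$ sensors. Within a group, pair the sensors as real and imaginary parts of $4d$ complex processes

$$Y_{i,s,l},\qquad1\le i\le d,\quad s\in\{+1,-1\},\quad l\in\{0,1\}.$$

Their Fourier coefficients $Y_{i,s,l}[j]$ are independent circular complex Gaussians of variance $2s_j^2$.

Let $L$ be a power of two, $N=L^2$, and $J=\{j:\max_i|j_i|<N\}$. For $j\in J$, write $j_i=\sigma_i(a_i+La_i')$ with $\sigma_i=\pm1$ and $0\le a_i,a_i'<L$. Define

$$m_j=\prod_{i=1}^dY_{i,\sigma_i,0}^{\,a_i}\,Y_{i,\sigma_i,1}^{\,a_i'},\qquad\mathsf A=\big(e^{r|j'|}m_j[j']\big)_{j',j\in J},\qquad G=\mathsf A\mathsf A^*.$$

Each $m_j$ is a polynomial in the real sensors, of degree at most $2dL$ and coefficient norm at most $2^{2dL}$. Translating all the processes by $h$ multiplies $\mathsf A$ on the left by $\operatorname{diag}(e_j(h))$. Hence $G$ has the invariance required in Lemma 1.

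**Step 2: the determinant.** Write $Y=Y^0+Y^1$, where $Y^0_{i,s,l}$ keeps only the Fourier term of frequency $sL^l\iota_i$. The family $Y^1$ is independent of $Y^0$, and its law is unchanged by multiplication by $e^{\mathrm i\theta}$.

The function $\lambda\mapsto\det\mathsf A(Y^0+\lambda Y^1)$ is a polynomial in $\lambda\in\mathbb C$. By Jensen's formula, the average of its log-modulus over the unit circle is at least its log-modulus at zero. Thus

$$\mathbb E\log|\det\mathsf A(Y)|\ge\mathbb E\log|\det\mathsf A(Y^0)|.$$

The positive parts are integrable by the trace bound below.

The matrix $\mathsf A(Y^0)$ is diagonal. Since $|j|=\sum_i(a_i+La_i')$, each diagonal entry is a product of at most $2dL$ factors of the form $e^{rL^l}Y_{i,s,l}[sL^l\iota_i]$. By (3), each factor has expected log-modulus at least $-C\log N$. Consequently,

$$\mathbb E\log\det G\ge-C|J|L\log N.$$

In particular, $G\succ0$ almost surely.

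Put $\Gamma=|J|\max(1,\|Y\|_r)^{4dL}$. Column $j$ of $\mathsf A$ has $\ell^1$ norm at most $\|m_j\|_r$, so $\operatorname{tr}G\le\Gamma$. The eigenvalues $\lambda_k$ of $G$ therefore satisfy

$$\mathbb E\sum_k\log(\Gamma/\lambda_k)\le C|J|L\log N,$$

and every term in this sum is nonnegative.

Fix a small $\varepsilon>0$ and let $\delta=e^{-\varepsilon N}$. Each eigenvalue below $\sqrt\delta$ contributes at least $\varepsilon N/2$ to the sum. Each other eigenvalue has $\delta/(\delta+\lambda_k)\le\sqrt\delta$. Hence

$$\mathbb E\operatorname{tr}[\delta(\delta I+G)^{-1}]\le C_\varepsilon|J|N^{-1/2}\log N.$$

**Step 3: most frequencies.** Apply Lemma 1 to the $K$ groups, with $\eta=N^{-1/2}\log^2N$. Call $j$ *good* if $D_{jj}=\delta$. All but $C_\varepsilon|J|/\log N$ indices are good. The failure probability is at most

$$2^K(2N)^d\eta^{2d+1/2}\le CN^{-1/4}(\log N)^{4d+1}.$$

This is summable over powers of four. Almost surely, for all large such $N$, the matrix $\mathbf A=[\mathsf A_1\cdots\mathsf A_K]$ satisfies $\mathbf A\mathbf A^*\succeq D/2$.

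For good $j$, let $\mathbf 1_j\in\mathbb C^J$ be the corresponding basis vector. The vector $x=\mathbf A^*(\mathbf A\mathbf A^*)^{-1}\mathbf 1_j$ solves $\mathbf Ax=\mathbf 1_j$ and has $\|x\|^2\le2/\delta$. Let $P_j$ be the combination of our monomials with coefficient vector $e^{r|j|}x$.

The Fourier coefficients of $P_j\circ g$ agree with those of $e_j$ on $J$. For large $N$, both $|P_j|_1$ and $\|P_j\circ g\|_r$ are at most $e^{r|j|+\varepsilon N}$. Frequencies outside $J$ have norm at least $N$, so

$$\|P_j\circ g-e_j\|_\infty\le e^{r|j|-rN+\varepsilon N}.$$

**Step 4: all frequencies.** Let $|j|\le N/4$. At least $c_\varepsilon|J|$ vectors $a$ have $|a|\le\varepsilon N$, and for each of them $a$ and $j-a$ lie in $J$. Only $o(|J|)$ indices are not good, so we can choose $a$ with both $a$ and $j-a$ good. Put $Q_j=P_aP_{j-a}$. For small $\varepsilon$ and large $N$,

$$\deg Q_j\le4d\sqrt N,\qquad|Q_j|_1\le e^{r|j|+(2r+2)\varepsilon N},\qquad\|Q_j\circ g-e_j\|_\infty\le e^{-rN/2}.$$

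Given $M$, take for $N$ the power of four in $[4M,16M)$. Intersect the probability-one events for a sequence $\varepsilon\downarrow0$, and let $\varepsilon$ decrease sufficiently slowly with $M$. This proves (5).

Finally, the $j$th Fourier coefficient of $Q_{\iota_i}\circ g-e_{\iota_i}$ has modulus at most $\min\{e^{-2rM},e^{o(M)-r|j|}\}$. This function therefore tends to zero in $C^1$. For large $M$, the map $(Q_{\iota_i}\circ g)_{i\le d}$ is $C^1$-close to the standard embedding of $\mathbb T^d$ in $\mathbb C^d$, so it is an embedding. Hence $g$ is an embedding too. □

### B.3 Proof of Theorem 2

*Proof.* There are at most $(2p+1)^{k_n}$ constraints in (4). Each empirical average is unbiased and has variance at most $n^{-1}\exp(Ck_n\log(1+k_n))$. Since $k_n\log k_n=o((\log n)^{3/4})$, Chebyshev's inequality shows that the true pair satisfies (4) with probability tending to one, uniformly in $q$. We work on this event, and the rest of the argument is deterministic.

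For any moment fit and any polynomial $T$ on $\mathbb R^{2p}$ of degree at most $k_n$,

$$\Big|\int T(\hat g(z),\hat g(y))\,\hat q-\int T(g(z),g(y))\,q\Big|\le\tau|T|_1.\tag{11}$$

Apply Theorem 1 with $M=\lceil r^{-1}\log(1/\tau)\rceil$. We may take $Q_0=1$ and $Q_{-j}=\overline{Q_j}$. Then $|Q_j|_1\lesssim e^{r|j|}$ and $\|Q_j\circ g-e_j\|_\infty\le\tau^2$.

Every polynomial below has degree $O(\sqrt{\log n})$, so (11) applies to it. If such a polynomial on $\mathbb R^p$ has $|T|_1\lesssim1$, then $\|T\circ\hat g\|_{r_0}\le|T|_1B^{\deg T}\lesssim1$, and $T\circ\hat g$ is tame. Note also that $M\lesssim1$.

**Step 1: equations for the true manifold.** For $|a|+|a'|\le M$, define

$$R_{a,a'}=Q_aQ_{a'}-Q_{a+a'},\qquad R_*(x)=x-\sum_{|j|\le M}g[j]\,Q_j(x).$$

Let $T$ be a component of $R_*$, or one of the polynomials $e^{-r(|a|+|a'|)}R_{a,a'}$. Then $|T|_1\lesssim1$ and $\|T\circ g\|_\infty\lesssim\tau$.

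Apply (11) to $|T|^2$ in the first frame. Since $\hat q\ge e^{-B}$, we obtain $\|T\circ\hat g\|_{L^2}\lesssim\sqrt\tau$. By (10),

$$\|R_*\circ\hat g\|_\infty\lesssim\sqrt\tau,\qquad\|R_{a,a'}\circ\hat g\|_\infty\lesssim\sqrt\tau\,e^{r(|a|+|a'|)}.\tag{12}$$

**Step 2: a latent chart.** Put $w_i=Q_{\iota_i}\circ\hat g$. Then $|w_i|^2-1=R_{\iota_i,-\iota_i}\circ\hat g=O^*(\sqrt\tau)$. We can therefore define a smooth map $v:\mathbb T^d\to\mathbb T^d$ by $e^{\mathrm iv_i}=w_i/|w_i|$. Its derivative is tame, and

$$e^{\mathrm iv_i}=w_i+O^*(\sqrt\tau),\qquad\|w_i\|_{r_0}\lesssim1.\tag{13}$$

Let $\chi_j=e_j\circ v$ and $E_j=Q_j\circ\hat g-\chi_j$. For $s=\pm\iota_i$,

$$E_s=\chi_s(|w_i|-1)=\tfrac12\chi_s\,(R_{s,-s}\circ\hat g)+O^*(\tau),\tag{14}$$

and the definition of $R_{a,s}$ gives the identity

$$E_{a+s}=\chi_sE_a+\chi_aE_s+E_aE_s-R_{a,s}\circ\hat g.\tag{15}$$

For $|j|\le M$, choose a shortest lattice path $0=j_0,j_1,\dots,j_{|j|}=j$, with steps $s_t=j_t-j_{t-1}$. Then $|j_t|=t$ and $|j-j_t|=|j|-t$. Iterate (15) along the path, using (12) and $(1+O^*(\sqrt\tau))^M\le2$. This gives

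$$\|E_j\|_\infty\lesssim\sqrt\tau\,e^{r|j|}.\tag{16}$$

Since $\|g\|_r<\infty$ and $e^{-rM}\le\tau$, it follows that

$$\hat g-g\circ v=R_*\circ\hat g+\sum_{|j|\le M}g[j]E_j-\sum_{|j|>M}g[j]\chi_j=O^*(\sqrt\tau).\tag{17}$$

**Step 3: a second-order correction.** Insert (14) and (16) into (15) at step $t$, multiply by $\chi_{j-j_t}$, and sum over $t$. The sum telescopes to

$$E_j=\sum_t\Big(\tfrac12\chi_j\,(R_{s_t,-s_t}\circ\hat g)-\chi_{j-j_t}(R_{j_{t-1},s_t}\circ\hat g)\Big)+O^*(\tau e^{r|j|}).$$

By (12) and (16), replacing each $\chi_a$ in this sum by $Q_a\circ\hat g$ changes it by $O^*(\tau e^{r|j|})$. Therefore the polynomial

$$\widetilde Q_j=Q_j-\sum_t\Big(\tfrac12Q_jR_{s_t,-s_t}-Q_{j-j_t}R_{j_{t-1},s_t}\Big)$$

satisfies

$$|\widetilde Q_j|_1\lesssim e^{r|j|},\qquad\widetilde Q_j\circ\hat g=\chi_j+O^*(\tau e^{r|j|}),\qquad\widetilde Q_j\circ g=e_j+O^*(\tau).$$

Apply (11) to the products $\widetilde Q_a(x^-)\widetilde Q_{a'}(x^+)$. Regarding $\hat q^{\,v}$ for now as a pushforward measure, we obtain

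$$|(\hat q^{\,v}-q)[j]|\lesssim\tau e^{r|j|}\tag{18}$$

for $j\in\mathbb Z^{2d}$ with $|j|\le M$. For $|j|>M$, (18) holds because $\tau e^{r|j|}\ge1$.

**Step 4: the chart is a diffeomorphism.** The image of $g$ is a compact analytic submanifold. Nearest-point projection onto it, followed by $g^{-1}$, is an analytic map $h$ on a fixed tubular neighborhood. By (17), $v_0=h\circ\hat g$ is defined for large $n$. Both $\hat g-g\circ v_0$ and $v-v_0$ are tame and $O^*(\sqrt\tau)$. By (10), their derivatives of each fixed order are $O^*(\sqrt\tau)$ too.

The map $h$ extends holomorphically to a fixed complex neighborhood of the manifold, and $\|\hat g\|_{r_0}<B$. Thus $v_0$ extends to a fixed complex strip, with uniformly bounded derivatives.

We have $D\hat g=(Dg\circ v_0)Dv_0+o(1)$. The lower Lipschitz bound on $\hat g$ gives $\|Dv_0\,\xi\|\ge c\|\xi\|$, so $v_0$ is injective on balls of a fixed radius. The same bound gives

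$$\operatorname{dist}(v_0(z),v_0(z'))\ge c\operatorname{dist}(z,z')-o(1).$$

Hence $v_0$ is an injective local diffeomorphism of the torus, and thus a diffeomorphism. The same argument applies to $v$. The derivatives of $v$ and $v^{-1}$ of each fixed order are bounded by constants.

By the holomorphic inverse function theorem, $v_0^{-1}$ also extends to a fixed strip with uniform bounds. Thus $|\hat q^{\,v_0}[j]|\le Ce^{-\rho|j|}$ for a fixed $\rho\in(0,b]$. The closeness of $v$ and $v_0$ in $C^1$ gives $\|\hat q^{\,v}-\hat q^{\,v_0}\|_\infty\lesssim\sqrt\tau$. Together with (18), this yields

$$|(\hat q^{\,v}-q)[j]|\lesssim\sqrt\tau+\min\{\tau e^{r|j|},e^{-\rho|j|}\}\lesssim\tau^{\vartheta},\qquad\vartheta=\min\Big\{\frac12,\frac\rho{\rho+r}\Big\}.$$

By (10),

$$\|\hat q^{\,v}-q\|_\infty\lesssim\tau^\vartheta.\tag{19}$$

Since $\tau=n^{-1/2+o(1)}$, (17)–(19) prove the theorem with any $c<\vartheta/2$. □

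### B.4 Proof of Theorem 3 and Corollary 1

*Proof.* Keep the event and notation of Appendix B.3. Replacing $(\hat g,\hat q)$ by $(\hat g\circ S,\hat q\circ(S\times S))$, for $S\in\mathcal S$, preserves the classes and the moments. It replaces $v$ by $v\circ S$. We make such replacements freely.

**Step 1: approximate disentanglement.** Let $\mathcal J=|\det Dv|$. By (19) and a change of variables,

$$\log\hat q(z,y)=\Lambda(v(z),v(y))+\log\mathcal J(z)+\log\mathcal J(y)+O^*(\tau^\vartheta).\tag{20}$$

The remainder is tame, so by (10) its derivatives obey the same bound. Apply $\partial_{y_k}\partial_{y_l}$ with $k\ne l$. Both densities factorize as in (1), so

$$\sum_i\big(\Lambda_{ii}\,\partial_kv_i\,\partial_lv_i+\Lambda_i\,\partial_k\partial_lv_i\big)+\partial_k\partial_l\log\mathcal J=O^*(\tau^\vartheta).$$

Here $\Lambda_i$ and $\Lambda_{ii}$ are evaluated at $(v(z),v(y))$, and all other factors at $y$. Multiply by $\Phi(v(z),v(y))$ and integrate with respect to the variable $v(z)$. By (8),

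$$\partial_kv_i\,\partial_lv_i=O^*(\tau^\vartheta)\qquad(k\ne l).$$

The matrices $Dv$ and $(Dv)^{-1}$ are uniformly bounded. Each row of $Dv$ therefore has one entry bounded away from zero, and its other entries are $O^*(\tau^\vartheta)$. The position and sign of that entry are constant, by connectedness. The positions form a permutation, by invertibility. After relabeling, these entries lie on the diagonal and are positive.

The average of $Dv$ is the integer matrix that $v$ induces on first homology, and it has determinant $\pm1$. Its off-diagonal entries tend to zero and its diagonal entries are positive, so it is the identity. Consequently $\bar v_i(t)=v_i(t\iota_i)$ is an increasing diffeomorphism of the circle, and $v_i(z)=\bar v_i(z_i)+O^*(\tau^\vartheta)$.

Under $\hat q$, the variable $Z_i^-$ is uniform. By (19), the density of $v_i(Z^-)$ is within $O^*(\tau^\vartheta)$ of uniform. Hence $\bar v_i$ changes the length of every arc by $O^*(\tau^\vartheta)$, so it is a translation up to that error. After translating, we can write

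$$v=\mathrm{id}+u,\qquad u[0]=0,\qquad\|u\|_\infty\lesssim\tau^\vartheta.$$

Put $\Delta=\log\hat q-\log q$. By (10), (17) and (20), both $\|\hat g-g\|_\infty$ and $\|\Delta\|_{C^2}$ are $O^*(\tau^\vartheta)$. This proves (i).

**Step 2: linearization.** Now assume $r_0=r<b$ and $q\in\mathcal V_r$. Set

$$x=\sqrt\tau+\|u\|_\infty+\|\Delta\|_\infty\lesssim\tau^\vartheta.$$

By (10), all derivatives of $u$ and $\Delta$ of fixed order are $O^*(x)$. Call a tame function $f$ *small* if

$$|f[j]|\lesssim\tau e^{r|j|}+x^2\qquad\text{for all }j.$$

Smallness is preserved by integrating out variables, and by multiplying by a function with bounded $\|\cdot\|_r$ norm. This includes $q$, $1/q$ and the components of $\Phi$. It is also preserved by differentiation, by the frequency splitting used for (10).

Let $\mathbf u(z,y)=(u(z),u(y))$. Taylor expansion of the change-of-variables formula gives

$$\hat q^{\,v}-q=q\Delta-\operatorname{div}(q\mathbf u)+O^*(x^2).$$

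By (18),

$$q\Delta-\operatorname{div}(q\mathbf u)\ \text{ is small.}\tag{21}$$

Divide by $q$ and apply $\partial_{y_k}\partial_{y_l}$ with $k\ne l$. This annihilates $\Delta$ and the terms $\operatorname{div}u(z)+\nabla_z\Lambda\cdot u(z)$. It follows that

$$\partial_k\partial_l\operatorname{div}u+\Lambda_{kk}\,\partial_lu_k+\Lambda_{ll}\,\partial_ku_l+\sum_i\Lambda_i\,\partial_k\partial_lu_i$$

is small, where $u$ is evaluated at $y$. Multiplying by $\Phi$ and integrating over $z$ shows that $\partial_lu_k$ is small for $l\ne k$. Thus $u_k-\bar u_k$ is small, where $\bar u_k(z_k)$ is the average of $u_k$ over the other coordinates.

Next integrate (21) over all variables except $z_k$. We have $q\Delta=\hat q-q+O^*(x^2)$, and both densities have uniform $z_k$-marginal. The first term therefore contributes $O^*(x^2)$. The divergence contributes $\bar u_k'/(2\pi)$ plus a small function. Hence $\bar u_k'$ is small. Since $u[0]=0$, the function $u$ is small. By (21), so is $\Delta$.

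**Step 3: removing the quadratic term.** By (13),

$$e^{-\mathrm iz_i}w_i=1+\mathrm iu_i+O^*(\sqrt\tau+x^2),$$

and the left side has $\|\cdot\|_r$ norm $O^*(1)$. Therefore $|u[j]|\lesssim e^{-r|j|}+\sqrt\tau+x^2$. We also have $|\Delta[j]|\le2Be^{-b|j|}\le2Be^{-r|j|}$.

Combine these bounds with smallness and with $\min\{\tau e^{r|j|},e^{-r|j|}\}\le\sqrt\tau$. Every Fourier coefficient of $u$ and $\Delta$ is then $O^*(\sqrt\tau+x^2)$. By (10), $x\lesssim\sqrt\tau+x^2$. Since $x\lesssim\tau^\vartheta$, the quadratic term can be absorbed, and $x\lesssim\sqrt\tau$.

With (17), this gives $\|\hat g-g\|_\infty\lesssim\sqrt\tau$. It also gives $x^2\lesssim\tau$, so

$$|\Delta[j]|\lesssim\min\{\tau e^{r|j|},e^{-b|j|}\}\le\tau^{b/(b+r)}.$$

By (10), $\|\Delta\|_{C^2}\lesssim\tau^{b/(b+r)}$. This proves (ii).

After alignment, each fitted strength differs from the true strength by at most $C\|\Delta\|_{C^2}$. By (ii) with $\varepsilon/2$, this is less than $\gamma_n/2$ for large $n$. Corollary 1 follows. □

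### B.5 Proof of Theorem 4

*Proof.* Let $\mathbf g(z,y)=(g(z),g(y))$, and let $\varphi$ be the $\mathcal N(0,\sigma^2I_{2p})$ density. Under Gaussian noise, an observed window has density

$$P(x)=\varphi(x)\int K_x\,q,\qquad K_x=\exp\big\{(\langle x,\mathbf g\rangle-\|\mathbf g\|^2/2)/\sigma^2\big\}.$$

Submultiplicativity gives $\|K_x\|_r\le e^{C(1+\|x\|)}$, and on the torus $K_x\ge e^{-C(1+\|x\|)}$. Suppose another density satisfies

$$|P'(x)-P(x)|\le\zeta\,\varphi(x)\,e^{C(1+\|x\|)}.\tag{22}$$

Then $\chi^2(P'\|P)\le C'\zeta^2$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the $n$-sample laws are within $C''\zeta\sqrt n$ in total variation.

**Part (i).** By (1), we can write $\Lambda=\lambda_0(z)+\sum_i\lambda_i(z,y_i)$, where $\lambda_i$ collects the Fourier terms with nonzero $y_i$-frequency. Fix $i,l$ and a small $t>0$, and define

$$\psi=e^{-\lambda_i}\cos y_i,\qquad q^{(m)}=q\,\big(1+te^{-bm}\cos(mz_l)\,\psi\big).\tag{23}$$

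Since $\int q\psi\,dy_i=0$, this is a density with the same law of $Z^-$ as $q$. It factorizes as in (1), and $\|\log q^{(m)}-\Lambda\|_b\le Ct$ uniformly in $m$.

Because $b>r$, the vector $\Psi$ changes by $O(t)$ in $\|\cdot\|_r$. The integral in (8), formed with the old $\Phi$ and the new $\Psi$, is thus $I+O(t)$ in that norm. Multiplying $\Phi$ by the inverse of this matrix, given by a Neumann series, restores (8). Hence $q^{(m)}\in\mathcal V_r$ for a fixed small $t$ and all $m$.

We have

$$\Big|\int K_x\,q\,\psi\cos(mz_l)\Big|\le Ce^{-rm}\|K_xq\psi\|_r,$$

so (22) holds with $\zeta=e^{-(b+r)m}$. Let $m$ be the least integer with $C''\zeta\sqrt n\le1/2$, and put $q_n=q^{(m)}$. Then $e^{-bm}\asymp n^{-\beta}$.

Choose $j_0$ with $\psi[j_0]\ne0$. For large $m$, the coefficient of $\log q^{(m)}$ at $j=j_0+(m\iota_l,0)$ has modulus at least $ce^{-bm}$. Every coefficient of $\Lambda$ at a frequency of norm $|j|$ is $o(e^{-bm})$, because $\|\Lambda\|_b<\infty$. The group $\mathcal S$ only permutes the moduli of coefficients among frequencies of equal norm. This proves the separation.

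If $l\to i$ is absent from the graph of $q$, then for large $m$ the perturbation (23) adds exactly this edge and removes none. Its strength is of order $me^{-bm}$, because $\partial_{y_i}\psi\not\equiv0$.

**Part (ii).** Let $m=\lceil(\log n)/(4r)\rceil$. Obtain $g'$ from $g$ by reversing the signs of $W_1[\pm m\iota_1]$. Then $g'$ has the same law as $g$. Put

$$a=\|g'-g\|_\infty=4|W_1[m\iota_1]|.$$

By (3), $ae^{rm}\to0$ almost surely, and $a>8n^{-1/4-\varepsilon}$ with probability tending to one.

The change in $K_x$ is $K_x\langle x-\mathbf g,\mathbf g'-\mathbf g\rangle/\sigma^2$, plus a remainder bounded by $a^2e^{C(1+\|x\|)}$. The difference $\mathbf g'-\mathbf g$ contains only frequencies of norm $m$. So the linear term, integrated against $q$, is at most $ae^{-rm}e^{C(1+\|x\|)}$. Thus (22) holds with

$$\zeta=ae^{-rm}+a^2=o(n^{-1/2}).$$

Almost surely, the total variation distance between the two $n$-sample laws tends to zero.

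Suppose $\|g'\circ S-g\|_\infty\le a$ for some $S\in\mathcal S$. Then $\|g\circ S-g\|_\infty\le2a$. Since $g$ is an embedding, for large $n$ the map $S$ is a translation of size $O(a)$. The coefficient of $g_1'\circ S-g_1$ at $m\iota_1$ then has modulus at least $a/2-O(ame^{-rm})\ge a/4$. In all cases, therefore, $\inf_S\|g'\circ S-g\|_\infty\ge a/4$.

No estimate is at distance less than $a/8$ from both decoders modulo $\mathcal S$. On the event $a>8n^{-1/4-\varepsilon}$, the two conditional error probabilities thus sum to at least $1-o(1)$. Averaging over $g$, and using that $g$ and $g'$ have the same law, proves (ii).

**Part (iii).** Take

$$q(z,y)\propto\exp\sum_{k=1}^d\cos(y_k-kz_d).$$

Then $Z^-$ is uniform. The components of $\Psi(\cdot,y)$ are orthogonal, with norms independent of $y$. Hence $q\in\mathcal V_r$ for large $B$.

Apply (23) with $i=l=1$. Since $d\ge2$, neither $q$ nor $\psi$ depends on $z_1$. The difference $q^{(m)}-q$ therefore has $z_1$-frequencies $\pm m$ only, and $q^{(m)}$ has one extra edge, of strength of order $me^{-bm}$. Choose the largest $m$ for which this strength is at least $\gamma$. Then $m\sim b^{-1}\log(1/\gamma)$, and the other nonzero strengths are bounded away from zero.

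If $H\succeq hI$, Gaussian latent noise multiplies each Fourier coefficient of $q^{(m)}-q$ by at most $e^{-hm^2/2}$. The $n$-sample total variation distance is then at most $Cne^{-hm^2/2}$. This proves the first claim.

For a trigonometric-polynomial decoder, $\|K_xq\psi\|_\rho\le e^{C_\rho(1+\|x\|)}$ for every $\rho$. The argument of part (i) bounds the total variation distance by $C_\rho'\sqrt n\,e^{-(b+\rho)m}$. Taking $\rho>bK/2$ proves the second claim. □
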